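# Tree-Based Reparameterization Can Require Nearly Linear Communication on Graphs of Treewidth Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—The tree-based reparameterization (TRP) framework describes belief propagation (BP) as a search for a factorization that is consistent on every tree of a graph. One update on a spanning tree reaches all nodes, so one may hope that a few updates always suffice if the trees and the update rule are well chosen. We show that they do not. Consider any algorithm in which the nodes know their own compatibility functions and exchange bits along edges. For each $\delta>0$ and infinitely many $N$, we construct an $N$-node graph of treewidth two, bounded degree, and logarithmic diameter on which every such algorithm, even a randomized one, must in the worst case send $N^{1-\delta}$ bits over some edge to reach consistency within a tolerance $N^{-O(1/\delta)}$. The variables have at most eight states, and the compatibility functions are strictly positive and come from one finite list. Other choices of parameters give $N/\mathrm{polylog}\,N$ bits, at inverse-polynomial tolerance for deterministic algorithms and at tolerance $2^{-O(\log^2N)}$ for randomized ones. These bounds are unconditional, and $O(N)$ bits always suffice. On the same graphs, the true marginals can be computed to the same accuracy with $\mathrm{polylog}\,N$ bits per edge.**

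***Index Terms*—Belief propagation, Bethe free energy, communication complexity, graphical models, junction tree, lower bounds, tree-based reparameterization.**

## I. Introduction

Computing marginal distributions is a basic task in the use of graphical models. On graphs with cycles, a standard approximation is the sum-product or *belief propagation* (BP) algorithm [2], whose fixed points are the stationary points of the Bethe free energy [3]. Much of its appeal is that it can be run by the nodes themselves, using short messages.

Wainwright, Jaakkola, and Willsky [1] showed that BP can be viewed as repeatedly refactorizing a fixed distribution until the factors are consistent on every tree. Every positive distribution has such a factorization. They proposed seeking it by *tree-based reparameterization* (TRP), in which each update is an exact computation on a spanning tree. In their experiments, this usually converged faster than synchronous BP. They asked how the trees should be chosen, and suggested mixing tree updates with local ones.

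Neither BP nor TRP always converges, but convergent alternatives exist [4], [5]. For binary models with bounded degrees and potentials, Shin [6] gave a message-passing algorithm that reaches tolerance $\varepsilon$ in $O(N^2\varepsilon^{-4}\log^3(N/\varepsilon))$ iterations. These results leave room for a far better method. It might use adaptive trees, memory, and global line searches, and finish in a number of updates polylogarithmic in $N/\varepsilon$. Examples on which a particular rule oscillates do not exclude this.

This paper excludes it for pairwise models with eight states per variable. In the worst case, no distributed algorithm does much better than sending the whole model to one node. This holds already at treewidth two, where the junction tree algorithm needs very little communication. The width-one approximation in the hypertree hierarchy of [1] can thus cost far more than the exact answer at width two. We know of no earlier unconditional lower bound of this kind for BP fixed points.

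The closest earlier work concerns other search problems. Hidden paths give lower bounds for Brouwer fixed points [7] and for continuous local search [8], [9], and our planar path is adapted from these constructions. Communication lower bounds are known for fixed points [10], local search [11], and potential games [12]. Arithmetic of constant width underlies the hardness of tree polymatrix games [13]. We use a lifting theorem [14] and the usual cut argument for distributed algorithms [15].

Two further ingredients are needed. The first is a model of treewidth two and small depth, built from fixed positive tables, in which *every* approximate BP fixed point solves a prescribed optimization problem. The second is a secret-shared linked list. It defeats the sampling method of Aldous [16], which limits an ordinary list to a square-root bound for randomized algorithms.

Section II gives background, and Section III states the results. Section IV relates the fixed points of certain models to gradients. Section V constructs the hard models and proves the main theorem. We conclude in Section VI.

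## II. Background

Throughout, $C$ denotes a sufficiently large absolute constant, which may change from line to line.

### A. Reparameterization and Tree Consistency

Let $G=(V,E)$ have $N$ nodes, and let $\Gamma(s)$ be the set of neighbors of $s$. We consider distributions
$$p(\boldsymbol x)\propto\prod_{s}\psi_s(x_s)\prod_{(s,t)\in E}\psi_{st}(x_s,x_t)$$
with strictly positive compatibility functions. A *reparameterization* is a collection $T=\{T_s,T_{st}\}$ of positive distributions, called pseudomarginals, such that
$$p(\boldsymbol x)\propto\prod_sT_s\prod_{(s,t)\in E}\frac{T_{st}}{T_sT_t}.$$
The ratio $T_{st}/(T_sT_t)$ must then have the form $\psi_{st}/[M_{ts}(x_s)M_{st}(x_t)]$. Hence reparameterizations are exactly the collections
$$T_s\propto\psi_s\prod_{u\in\Gamma(s)}M_{us},\qquad T_{st}\propto\frac{\psi_{st}T_sT_t}{M_{ts}M_{st}}\tag{1}$$
obtained from positive messages $M$.

*Definition 1:* A reparameterization is *$\varepsilon$-consistent* if $|\sum_{x_t}T_{st}(x_s,x_t)/T_s(x_s)-1|\le\varepsilon$ for both orientations of each edge and all $x_s$.

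The ratio in this definition is proportional to $M'_{ts}/M_{ts}$, where
$$M'_{ts}(x_s)=\sum_{x_t}\psi_{st}\psi_t\prod_{u\in\Gamma(t)\setminus s}M_{ut}\tag{2}$$
is the BP update. The case $\varepsilon=0$ gives the fixed points of BP and TRP, which always exist [1, Theorem 3].

### B. Distributed Algorithms

Fix a graph, the state spaces, and a finite set $\mathcal F$ of compatibility functions, all known to every node. The input is a model with compatibility functions in $\mathcal F$. Node $s$ is given $\psi_s$ and the functions on its incident edges.

A node may compute without limit, use shared randomness, send a bit to a neighbor, or wait for the next bit from a specified neighbor. There is no clock, so silence carries no information. The *load* of an algorithm is the largest number of bits sent over any one edge in any execution.

A BP iteration or a two-pass tree update with $B$-bit messages adds $O(B)$ to the load. So does computing a global $B$-bit sum or maximum. A lower bound $W$ on the load therefore forces $\Omega(W/B)$ such operations, however the nodes choose their trees and step sizes.

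Our lower bound applies to a task easier than finding a whole reparameterization.

*Definition 2:* An algorithm *estimates an $\varepsilon$-consistent pseudomarginal at node $o$* if, on every input, with probability at least $2/3$, node $o$ outputs a distribution within total variation distance $1/300$ of $T_o$ for some $\varepsilon$-consistent reparameterization $T$.

### C. From Queries to Communication

Let $S$ be a search problem on $m$ bits. In its *lifted* version, Alice and Bob each hold $m$ blocks of $w$ bits. The $i$th input bit of $S$ is the inner product modulo two of their $i$th blocks. We use the following case of [14, Theorem 1.2].

*Theorem 1—Lifting:* Let $w\ge C\log m$. If $S$ requires $q$ deterministic queries, then its lifted version requires $\Omega(qw)$ bits of deterministic communication. If $S$ requires $q$ randomized queries at error $0.4$, then its lifted version requires $\Omega((q-O(1))w)$ bits of public-coin communication at error $1/3$.

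## III. The Cost of Tree Consistency

### A. Lower Bound

*Theorem 2—Nearly Linear Load:* There is a finite set $\mathcal F$ of strictly positive rational compatibility functions, on variables with at most eight states, with the following property. For all integers $k\ge C$ and $1\le c\le k$, there is a series-parallel graph $G_{k,c}$ with $2^k\le N\le2^kk^C$ nodes, degree at most five, diameter at most $Cck$, and a node $o$, such that for $\varepsilon=2^{-Cck}$:

a) Every randomized algorithm that estimates an $\varepsilon$-consistent pseudomarginal at $o$ has load at least $2^{kc/(c+1)}/k^C$.

b) If $c=1$, every deterministic algorithm that does so has load at least $2^k/k^C$.

Series-parallel graphs have treewidth at most two. Taking $c=\lceil1/\delta\rceil$ and $k$ large gives load $N^{1-\delta}$ at tolerance $N^{-O(1/\delta)}$. Taking $c=k$ gives load $N/\mathrm{polylog}\,N$ at tolerance $2^{-O(\log^2N)}$.

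Exact fixed points are $\varepsilon$-consistent for every $\varepsilon$. So the last bound also applies to estimating one BP pseudomarginal within $1/300$, at a fixed point of the algorithm's choosing, stable or unstable.

### B. Upper Bounds

*Proposition 1:* On $G_{k,c}$, for every $\varepsilon\in(0,1/2)$, deterministic algorithms compute:

a) all true node and edge marginals, to relative accuracy $\varepsilon$, with load $O(ck\log(N/\varepsilon))$;

b) an $\varepsilon$-consistent reparameterization, with load $O(\min\{N,\ ck\,\varepsilon^{-C}\})$.

*Proof:* See Appendix A. □

For fixed $c$ and the tolerance of Theorem 2, the true marginals thus need load only $O(\log^2N)$. Part b) shows that the lower bound $N/\mathrm{polylog}\,N$ is tight up to logarithmic factors. It also shows that a polynomial lower bound on these graphs requires a polynomially small tolerance.

## IV. Fixed Points of Feedforward Models

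BP treats copies of a variable that arrive along different paths as independent. It can therefore evaluate polynomials of high degree on a graph of small treewidth. In this section, we force it to find a stationary point of such a polynomial.

### A. Networks and Modules

A *network* is a directed acyclic graph of degree at most five. Each arc $e$ carries a symbol $y_e$ consisting of one or two bits, with values $\pm1$. The state $x_v$ of a node is the tuple of symbols on its incoming arcs, and it will have at most three bits. A source has a single state.

An arc $e=(v,w)$ has a strictly positive stochastic kernel $Q_e$, taken from a fixed finite set, and we put $\psi_{vw}(x_v,x_w)=Q_e(x_v,y_e)$. All node functions equal one, except at a single sink. Sending a bit *with gain $\nu$* means flipping it with probability $(1-\nu)/2$.

Take an $\varepsilon$-consistent reparameterization with messages $M$. For $e=(v,w)$, the updated message $M'_{vw}$ depends only on $y_e$. Normalize it to a distribution $\pi_e$. The reverse message is $M'_{wv}=Q_e\lambda_e$, where $\lambda_e(y)$ is the sum of $\psi_w\prod_{u\in\Gamma(w)\setminus v}M_{uw}$ over the states with $y_e=y$. Since $M'$ is proportional to $M$ up to factors $1+O(\varepsilon)$, we obtain Pearl's equations [2]:
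$$\pi_e(y)\simeq\sum_{x_v}Q_e(x_v,y)\prod_{a\in\mathrm{in}(v)}\pi_a(y_a)\prod_{a\in\mathrm{out}(v)\setminus e}(Q_a\lambda_a)(x_v),\tag{3}$$
$$\lambda_e(y)\simeq\sum_{x_w:\,y_e=y}\psi_w(x_w)\prod_{a\in\mathrm{in}(w)\setminus e}\pi_a(y_a)\prod_{a\in\mathrm{out}(w)}(Q_a\lambda_a)(x_w).\tag{4}$$
Here $\simeq$ means proportional up to a factor $1+O(\varepsilon)$ in each entry. On a one-bit arc, we write $\pi_e(y)=(1+\mu_ey)/2$ and $\lambda_e(y)\propto1+b_ey$.

A *module* is a subnetwork that arcs enter only at one *entry node*, and that a single *output arc* leaves. Its depth is the length of its longest directed path. Given a distribution on the entry state, *free propagation* defines distributions $\bar\pi_e$ by using (3) with equality and with all $\lambda_a\equiv1$. The module *computes* $P$ if the output bits then have means $P(\xi)$ whenever the entry bits have means $\xi$.

### B. Gradients

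Let a module of depth $D$ compute a scalar function $P(\xi_1,\xi_2)$, and let its entry node $o$ be fed by one-bit arcs $e_1,e_2$. Continue its output by a *tail* of $r$ arcs of gain $1/2$, ending at a sink with $\psi(y)=1+y/2$. By (4), the output arc has $b=\eta+O(\varepsilon)$, where $\eta=2^{-r-1}$.

The backward messages then carry derivatives of $P$. This link between BP and backpropagation is known [17]. We need a quantitative form that holds at every approximate fixed point.

*Lemma 1:* Suppose that $\eta\le C^{-D}$ and $\varepsilon\le\eta^2$, and put $\xi=(\mu_{e_1},\mu_{e_2})$. Then
$$|b_{e_j}-\eta\,\partial_jP(\xi)|\le C^D\eta^2,\qquad j=1,2,$$
and $T_o$ is within $C^D\eta$ of $\pi_{e_1}\otimes\pi_{e_2}$ in total variation.

*Proof:* See Appendix B. □

### C. Comparators

To close the loop, we use a chain of noisy majority gates [18]. A *comparator* of length $L$ has one-bit arcs $a_0,\dots,a_L$, where $a_0$ carries a uniform bit from a source. In stage $j$, the node receiving $a_{j-1}$ sends its bit along three paths, of two arcs each, to a common node. That node sends the majority along $a_j$. All these transmissions have gain $0.99$.

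*Lemma 2:* Let $0<\tau\le1/2$, $L\ge1+3\log_2(1/\tau)$, and $\varepsilon\le C^{-L}\tau$. If $b_{a_L}\ge\tau$, then $\mu_{a_L}\ge1/10$. If $b_{a_L}\le-\tau$, then $\mu_{a_L}\le-1/10$.

*Proof:* See Appendix C. □

### D. A Condition Satisfied by All Fixed Points

*Proposition 2:* Let a module of depth $D$ compute $P$, and let $0<\kappa\le1/2$. Feed it by two comparators with a common source, and attach a tail. One can choose their lengths and $\log(1/\varepsilon)$ to be $O(D+\log(1/\kappa))$ so that the following holds. Every $\varepsilon$-consistent reparameterization determines a point $\xi\in[-1,1]^2$ with
$$\partial_jP(\xi)\ge\kappa\ \Rightarrow\ \xi_j\ge\tfrac1{10},\qquad\partial_jP(\xi)\le-\kappa\ \Rightarrow\ \xi_j\le-\tfrac1{10}\tag{5}$$
for $j=1,2$. Moreover, $T_o$ is within $10^{-4}$ of the product distribution with means $\xi$.

*Proof:* Choose the tail so that $C^D\eta\le\min\{\kappa/2,10^{-4}\}$. By Lemma 1, $\pm\partial_jP(\xi)\ge\kappa$ implies $\pm b_{e_j}\ge\eta\kappa/2$. Apply Lemma 2 with $\tau=\eta\kappa/2$. □

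## V. Construction of the Hard Models

### A. A Secret-Shared List

Let $K=2^k$. A *table* has an entry at each address $0,\dots,K-1$. An entry holds a label in $\{1,\dots,K\}$, a flag bit, and $2c$ *shares* of $k$ bits each. The table is *legal* if the following conditions hold.

1. Each label $\ell$ occurs at exactly one address $v_\ell$, and $v_\ell=\ell-1$ for $\ell\le c$.
2. Writing $a_{\ell,j}$ and $a'_{\ell,j}$, $1\le j\le c$, for the shares at $v_\ell$, we have
$$\bigoplus_{j=1}^ca_{\ell+j,j}=v_{\ell+c+1}\quad(0\le\ell<K-c),\qquad\bigoplus_{j=1}^ca'_{\ell+j,j}=v_\ell\quad(0<\ell\le K-c),$$
where $\oplus$ is bitwise addition modulo two.

Thus $c$ consecutive entries together reveal the addresses on either side of them. The *secret* $\beta$ is the flag at $v_K$.

*Lemma 3:* For $k\ge C$, finding the secret of a legal table with error at most $0.4$ requires $\Omega(K^{c/(c+1)})$ queries to entries. For $c=1$, deterministic algorithms require $\Omega(K)$ queries.

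*Proof:* See Appendix D. □

For $0\le\ell\le K-c$, let $i_\ell$ be the integer with base-$K$ digits $(\ell,v_{\ell+1},\dots,v_{\ell+c})$, most significant first. These integers increase with $\ell$ and are less than $K^{c+1}$, and $i_0$ is known in advance. Let $I$ consist of them, together with $i_{K-c}+2K^{c+1}$ if $\beta=1$.

Given an integer $i$, consider the $c$ entries addressed by its last $c$ digits. Their labels and flags determine whether $i\in I$. If it is, these entries also determine its predecessor and successor in $I$, when those exist.

### B. A Ridge Function

For consecutive elements $i<i'$ of $I$ and integers $t\in[2i,2i']$, put $\gamma(t)=\min\{t-2i,\,2i'-t\}$. Put $\gamma=0$ at all other integers. Interpolate between consecutive integers with the profile $3s^2-2s^3$, $0\le s\le1$. Then $|\gamma'|\le3/2$, and $\gamma'$ is 6-Lipschitz.

Let $t^*=2\max I$, $R=128K^{c+1}$, and $\varphi(v)=(1-v^2)_+^2$. Note that $t^*<6K^{c+1}$ and $0\le\gamma<3K^{c+1}$. Writing $t_-=\max\{-t,0\}$, define on $[-R,R]^2$
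$$f(t,u)=-t+2(t+2R)\,\varphi\big((t-t^*)_+\big)\,\varphi\big(u-\gamma(t)\big)-\frac{t_-^2u^2}{8R^3}.\tag{6}$$
The middle term is a rising ridge that follows $\gamma$ and ends near $t^*$. The other terms lead back to the start of the ridge.

*Lemma 4:* Let $\alpha=1/(1000R)$. Suppose that each coordinate $y\in\{t,u\}$ of a point in $[-R,R]^2$ satisfies
$$\partial_yf>\alpha\ \Rightarrow\ y\ge R/10,\qquad\partial_yf<-\alpha\ \Rightarrow\ y\le-R/10.\tag{7}$$
Then $t^*\le t\le t^*+1$.

*Proof:* If $t>t^*+1$, then $\partial_tf=-1$, which contradicts (7). Suppose that $t<t^*$, and put $v=u-\gamma(t)$. Then
$$\partial_uf=2(t+2R)\varphi'(v)-\frac{t_-^2u}{4R^3},\qquad\partial_tf+\gamma'\partial_uf=-1+2\varphi(v)+\frac{t_-u^2}{4R^3}.$$
When $|u|\ge R/10$, we have $\varphi'(v)=0$, so $u\,\partial_uf\le0$. Hence (7) forces $|\partial_uf|\le\alpha$ for every value of $u$.

The two terms of $\partial_uf$ never have opposite signs, because $v=u$ when $t<0$. So each is at most $\alpha$ in magnitude. Since $|\varphi'|>0.7$ wherever $1/4\le\varphi\le3/4$, two cases remain.

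If $\varphi(v)>3/4$, then $\partial_tf\ge1/2-3\alpha/2>\alpha$. This gives $t\ge R/10>t^*$, a contradiction.

If $\varphi(v)<1/4$, then $\partial_tf\le-1/4+3\alpha/2<-\alpha$, so $t\le-R/10$. But then $|u|=|v|>0.7$, and $t_-^2|u|/(4R^3)>\alpha$, again a contradiction. □

### C. Realization by a Module

Lift the table as in Section II-C, with blocks of length $O(k)$. Put
$$g(\xi)=R^{-4}f(R\xi),\qquad n=10\log_2R=\Theta(ck).$$

*Lemma 5:* There is a module with between $K$ and $Kn^{O(1)}$ nodes and depth $O(n)$, built by series and parallel compositions nested to depth $O(n)$. Its graph does not depend on the players' inputs, and its kernels are rational and come from a fixed finite set. Moreover:

a) For some integer $p=O(n)$, whenever the table is legal, the module computes a function $P$ with $\|2^p\nabla P-\nabla g\|_\infty\le R^{-5}$ on $[-1,1]^2$.

b) There is a set $U$ of nodes, excluding the entry node, with $n^{O(1)}$ arcs across its boundary. Every arc whose kernel depends on Bob's input has both ends in $U$. Every arc whose kernel depends on Alice's input has both ends outside $U$.

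*Proof:* See Appendix E. □

### D. Proof of Theorem 2

Apply Proposition 2 to this module with $\kappa=2^{-p}R^{-5}$, and call the resulting graph $G_{k,c}$. It is series-parallel, and every node is within distance $O(n)$ of the source. It has $Kk^{O(1)}$ nodes, because $n=O(k^2)$. The tolerance is $2^{-O(n)}$.

Suppose that the table is legal, and let $\xi$ come from any $\varepsilon$-consistent reparameterization. If $\partial_jf(R\xi)>\alpha$, then
$$\partial_jg(\xi)>\frac1{1000R^4}\ge2R^{-5},$$
and so $\partial_jP(\xi)\ge\kappa$. The same holds with signs reversed. Thus (5) implies (7) at $R\xi$, and Lemma 4 gives $t^*\le R\xi_1\le t^*+1$. Consequently,
$$\beta=0\ \Rightarrow\ \xi_1\le\tfrac1{64},\qquad\beta=1\ \Rightarrow\ \xi_1\ge\tfrac1{32}.$$
The corresponding probabilities $(1+\xi_1)/2$ differ by at least $1/128>2(1/300+10^{-4})$. Any output allowed by Definition 2 therefore determines $\beta$.

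Given an algorithm of load $W$, let Bob simulate the nodes of $U$ and Alice the others. They take turns running their nodes until all are waiting or finished. Each then transmits the bits that cross the boundary, with the names of their edges. This protocol finds the secret with $Wn^{O(1)}$ bits of communication.

Regard finding the secret as a search problem in which every answer is allowed on illegal tables. Lemma 3 and Theorem 1 now give both parts of the theorem. □

## VI. Discussion

No rule by which the nodes choose trees, step sizes, or other updates with short messages can make tree-based reparameterization fast on all positive models. The obstruction is present even when exact inference is easy. In particular, the error bounds of [1] require both a fixed point and the log partition function, and on our graphs the fixed point is the expensive ingredient.

The result concerns worst-case communication with finite-precision messages, and we have not optimized its constants. It does not bound centralized running time, or cover a scheduler that is given the whole model for free. Two questions remain open. One is whether the separation holds for binary pairwise models. The other is whether randomized algorithms need load $N/\mathrm{polylog}\,N$ at a fixed inverse-polynomial tolerance.

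## Appendix A
## Proof of Proposition 1

The graph is built from single edges by binary series and parallel compositions, nested to depth $O(ck)$. Each intermediate *piece* is connected and has two terminals. Each edge lies in $O(ck)$ pieces.

a) For each piece, sum the product of its compatibility functions over its interior variables. This gives a table of at most 64 numbers. One terminal computes the table from those of the two subpieces, which are routed to it within the piece. A reverse pass computes the table for the complement of each piece. At single edges, the two tables give the marginals.

Before the final normalization, only positive numbers are added and multiplied, and each term undergoes $O(N)$ roundings. Floating-point numbers of $O(\log(N/\varepsilon))$ bits therefore suffice.

b) The model has a description of $O(N)$ bits. It can be collected and broadcast along a spanning tree, after which all nodes compute the same solution.

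For the other bound, require for each directed edge that the largest and smallest entries of $M'_{ts}/M_{ts}$ have ratio at most $1+\varepsilon$. This implies $\varepsilon$-consistency and involves only the edges at $t$. Normalized fixed-point messages are bounded below by a constant. Rounding them shows that the constraints have a solution in a known grid with $\varepsilon^{-O(1)}$ values per message.

For each piece, tabulate which assignments to its edges at the terminals extend to satisfy all its interior constraints. These tables have $\varepsilon^{-O(1)}$ bits and are combined as in a). The reverse pass selects a solution. □

## Appendix B
## Proof of Lemma 1

Put $\theta_e=\log\lambda_e$, and let $\|\theta\|=\max\theta-\min\theta$. For an arc $e$ whose head $w$ lies in the module, (4) gives
$$\|\theta_e\|\le\sum_{a\in\mathrm{out}(w)}\|\theta_a\|+O(\varepsilon),$$
whatever the forward messages are. Induction from the output yields $\|\theta_e\|\le C^D\eta$. By (1), this proves the claim about $T_o$.

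The backward factors in (3) are thus constant up to relative error $C^D\eta$. Induction from the entry gives $\|\pi_e-\bar\pi_e\|_1\le C^D\eta$, where $\bar\pi$ is the free propagation from $\pi_{e_1}\otimes\pi_{e_2}$.

Normalize so that $\min\theta_a=0$, and expand $\lambda_a=1+\theta_a+O(\|\theta_a\|^2)$ in (4). Up to an additive constant,
$$\theta_e(y)=\sum_{x_w:\,y_e=y}\ \prod_{a\in\mathrm{in}(w)\setminus e}\bar\pi_a(y_a)\sum_{a\in\mathrm{out}(w)}(Q_a\theta_a)(x_w)+O(C^D\eta^2).\tag{8}$$
Let $d_e(y)$ be the derivative of the output mean with respect to $\bar\pi_e(y)$ in free propagation. By the chain rule, $d_e$ satisfies (8) without the error term.

On the output arc, $d(y)=y$ and $\theta(y)=\mathrm{const}+\eta y+O(\eta^2)$. A further induction gives $\|\theta_e-\eta d_e\|\le C^D\eta^2$. The lemma follows from
$$\partial_jP=\frac{d_{e_j}(1)-d_{e_j}(-1)}2,\qquad b_{e_j}=\tanh\frac{\theta_{e_j}(1)-\theta_{e_j}(-1)}2.\qquad\square$$

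## Appendix C
## Proof of Lemma 2

Write $\mu_j,b_j$ for the parameters of $a_j$, so that $\mu_0=0$. By symmetry, we may assume $b_L\ge\tau$. In stage $j$, let $m_i,r_i$ ($i=1,2,3$) be the forward and backward parameters of the arcs entering the majority node.

Put $\nu=0.99$ and $x*y=(x+y)/(1+xy)$. Up to additive errors $O(\varepsilon)$, equations (3) and (4) give
$$\mu_j=\frac\nu2(m_1+m_2+m_3-m_1m_2m_3),\qquad m_1=\nu^2\big(\mu_{j-1}*\nu^2r_2*\nu^2r_3\big),$$
$$r_1=\frac{\nu b_j(1-m_2m_3)}{2+\nu b_j(m_2+m_3)},\qquad b_{j-1}=\nu^2r_1*\nu^2r_2*\nu^2r_3,$$
and likewise for the other indices.

Since $|m_i|\le\nu$, backward induction shows that all $r_i$ and $b_j$ are at least $300^{-L}\tau$. Forward induction then shows that all $m_i$, and all $\mu_j$ with $j\ge1$, are at least half of this. By the choice of $\varepsilon$, each equation therefore holds with relative error at most $10^{-3}$.

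Let $m$ be the average of the $m_i$. Using $m_1m_2m_3\le m^3$, we obtain
$$\mu_j\ge1.4\min\{m,\tfrac1{10}\},\qquad m\ge0.97\mu_{j-1}.$$
Suppose that $\mu_L<1/10$. Working backward, we find that $m<1/10$ in every stage, and that
$$\mu_1\le1.3^{-(L-1)}/10\le\tau/10.\tag{9}$$
In every stage, we then have $m_2+m_3\le0.3$ and $m_2m_3\le0.0225$, and likewise for the other pairs. Hence $r_i\ge0.42\,b_j$, and
$$b_{j-1}\ge0.999\tanh(1.2\,b_j)\ge\min\{b_j,\tfrac12\}.$$
It follows that $b_1\ge\tau$. In the first stage, this gives $m_i\ge0.4\tau$ and so $\mu_1\ge\tau/2$, contradicting (9). □

## Appendix D
## Proof of Lemma 3

Choose a legal table uniformly at random. It suffices to consider a deterministic algorithm making $q=\lfloor K^{c/(c+1)}/40\rfloor$ distinct queries. We give it the first $c$ entries for free.

Call a label *found* if its entry has been seen. Call it *exposed* if the $c$ labels just before it, or the $c$ labels just after it, have all been found. Call a query *blind* if it is not to the address of an exposed label.

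Each share occurs in at most one constraint, and any proper subset of the shares in a constraint is uniform. Given the history, the labels that are neither found nor exposed are therefore uniformly arranged among the remaining addresses. There are at least $K-3(q+c)\ge K/2$ such labels. So a blind query finds a specified label with conditional probability at most $2/K$. Any specified $j$ labels are all found blindly with probability at most $(2q/K)^j$.

Suppose that label $K$ is found, but not blindly. At the end, let $J$ be the maximal interval of found labels that contains $K$. It has at most $q$ elements and excludes the first $c$ labels. Consider the first member of $J$ to be found by a query that is not blind. It was exposed by $c$ consecutive labels, which lie in $J$ and were found earlier, hence blindly. Therefore
$$\Pr[K\text{ is found}]\le\frac{2q}K+q\Big(\frac{2q}K\Big)^c\le\frac1{20}+\frac1{800}.$$
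Unless $K$ is found, the secret remains uniform. The success probability is thus below $0.6$.

For the deterministic bound, let $c=1$. An adversary assigns addresses to an initial segment of the labels, keeping the largest assigned label unqueried. A query to an unassigned address gives that address the next label. Whenever the largest assigned label is queried, a fresh address receives the following label. This fixes the label and both pointers in each answer, and uses at most two new labels per query. Fewer than $K/2-1$ queries therefore leave the secret undetermined. □

## Appendix E
## Proof of Lemma 5

*1) Polynomial Gates:* Every rational polynomial $P:[-1,1]^2\to(-1,1)$ is computed exactly by a series-parallel module. The proof uses Bernstein synthesis, as in [19].

Fix $d$, and define a module for each string $\omega$ of at most $2d$ signs. If $|\omega|=2d$, the module is one node that outputs a bit of mean $c_\omega$. Otherwise, its entry node sends its state to the modules $\omega+$ and $\omega-$. It also sends one of its bits to a selector node: the first bit if $|\omega|<d$, and the second otherwise. The selector receives the outputs of the two modules and forwards one of them, according to this bit. All transmissions other than those with means $c_\omega$ have gain $\nu$.

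At $\nu=1$, the module of the empty string computes
$$\sum_\omega c_\omega\prod_{j\le d}\frac{1+\omega_j\xi_1}2\prod_{j>d}\frac{1+\omega_j\xi_2}2.$$
This linear map of $(c_\omega)$ is onto the polynomials of degree at most $d$ in each variable. The Bernstein coefficients of $P$ approach its values as $d\to\infty$. So for large $d$, the polynomial $P$ has a preimage with all $|c_\omega|<1$.

For general $\nu$, the map has the same target space and depends polynomially on $\nu$. Hence a rational preimage with all $|c_\omega|<1$ exists for some rational $\nu<1$, and then all kernels are positive. One input is handled in the same way. For two outputs, use two such constructions in parallel and join their bits, including the extra gains in the continuity argument.

We need only finitely many gates. Identify a pair of reals with a complex number $z$, and put
$$\rho(s)=\Big(\frac{9-4s}8\Big)^4,\qquad A(a)=a\rho(a^2).$$
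The odd function $A$ increases on $[0,1/2]$, with slope at most two. Its maximum on $[0,3/2]$ is $A(1/2)=1/2$. Our gates are
$$\pm\frac a2,\quad\frac{a+b}4,\quad\frac{ab}2,\quad A(a),\quad\frac{1-2A(a)-2A(b)-4A(a)A(b)}4,$$
$$\frac{1+\mathrm ia}2,\quad S(z)=2z^2\rho(|z|^2)^2,\quad\frac{\operatorname{Re}z}2.$$
Every output coordinate has magnitude at most $1/2$. The last gate in the first line is NAND on the values $\pm1/2$. The gate $S$ doubles the argument of $z$, and maps its modulus by $r\mapsto2A(r)^2$.

*2) Formulas:* Consider a tree of these gates with fewer than $p_0$ two-wire gates on each path, whose leaves are $\pm1/2$ or $2^{-p_0}\xi_j$. We turn it into a module recursively.

A gate with one input wire is attached in series. For a gate with two input wires, a new entry node sends its state with gain $1/2$ to the modules of both subformulas, whose outputs enter the gate. A constant leaf ignores its input. A variable leaf is a path of arcs of gain $1/2$, long enough to bring the total attenuation to $2^{-p_0}$.

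The result is series-parallel, with degree at most five and at most three bits per node. The module of each argument of a two-wire gate meets the rest of the network in two arcs.

Say that a formula *represents* $F$ if it has depth $O(n)$ and evaluates to $2^{-p}F$ for some $p=O(n)$. Chains of halving gates align scales. We can therefore represent dyadic constants of $O(n)$ bits, sums of $O(n)$ represented terms, and products of two. These operations will be nested a bounded number of times. Changes of scale use only one-wire gates, so $p_0=O(n)$ can be fixed after the two-wire gates have been laid out.

Put $h=2^{-n}$, and call a quantity *negligible* if it is at most $2^{-n^2+O(n)}$ in magnitude. Represented polynomials have degree $2^{O(n)}$. By Markov's inequality for derivatives, a polynomial of such degree that is negligible on a box with sides at least $h/4$ has a negligible gradient there.

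*3) Waves:* For any $|\omega|,|\omega'|\le2^{n+2}$, there is a formula $W$ of depth $O(n)$, in one input coordinate $x$, with
$$|W(x)-\tfrac14\cos(\omega x+\omega')|\le h^2,\qquad|W'(x)|=O(1/h).\tag{10}$$
To construct it, round the coefficients to $3n$ binary places, and call the resulting affine function $\vartheta$. Compute $a=2^{-p}\vartheta$ with $4n\le p=O(n)$. Apply $S$ to $(1+\mathrm ia)/2$ a total of $p$ times, and take half the real part.

The argument becomes $2^p\arctan a=\vartheta+O(|\vartheta|a^2)$. The modulus stays within $a^2$ of $1/2$ and has derivative at most one in $x$, because $r\mapsto2A(r)^2$ fixes $1/2$ and contracts nearby. This proves (10).

We also have $A(a)>a$ on $(0,1/2)$, $A(a)\ge1.4a$ on $[0,1/4]$, and $A'(1/2)=0$. So $O(\log n)$ iterations of $A$ take $[1/8,1/2]$ to within a negligible distance of $1/2$, and $O(n)$ iterations do the same for $[h/64,1/2]$.

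*4) Digits and Weights:* For $\sigma\in\{0,1\}$, divide the line into cells of length $2h$ with centers in $h(2\mathbb Z+\sigma)$. Call $x\in[-1,1]$ *$\sigma$-safe* if it is within $3h/4$ of a center. That center then lies in $[-1,1]$.

Put $y=(x+2+(1-\sigma)h)/4$. The signs of $\cos(2^j\pi y)$, $0\le j\le n$, form the Gray code of the cell containing $x$. At safe points, these cosines have magnitude at least $h/8$. By step 3, formulas of depth $O(n)$ compute these digits at safe points, as values $\pm1/2$, with negligible error.

Next, apply $O(\log n)$ iterations of $A$ to a wave for $\cos(\pi x/h)$, and add $1/2$. Call the result $\chi_0$, and put $\chi_1=1-\chi_0$. Then $0\le\chi_\sigma\le1$ and $|\chi_\sigma'|\le n^{O(1)}/h$. Where $x$ is not $\sigma$-safe, $\chi_\sigma$ is negligible, and hence so is $\chi'_\sigma$.

*5) Local Coefficients:* Let $\Pi=\{(t,\gamma(t)):t\in\mathbb Z,\ t\le t^*\}$. An integer point $(t,u)$ belongs to $\Pi$ exactly in the following two cases:

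- $u=0$ and $t\le2i_0$;
- $u\ge0$, the numbers $i=(t-u)/2$ and $j=(t+u)/2$ are integers, and either $i\in I$ has successor at least $j$, or $j\in I$ has predecessor at most $i$.

By Section V-A, this test reads at most $2c$ entries, at addresses determined by $(t,u)$ alone.

To evaluate $f$ and $\nabla f$ at a real point $(t,u)$, test the integer points in columns $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$ whose height is within three of $u$. If the first column has no point of $\Pi$ within two of $u$, then the ridge term and its gradient vanish. Otherwise, either the second column contains a tested point of $\Pi$, which determines $\gamma$ between the columns, or $\lfloor t\rfloor=t^*$.

Thus, at the center of a two-dimensional cell, the tangent plane of $g$ has three dyadic coefficients of $O(n)$ bits. They are obtained from the digits and entries by parities, equality tests, and a bounded number of additions, multiplications, and comparisons. These operations have Boolean formulas of depth $O(\log n)$ [20], and so do the inner products that define the table bits.

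Each coefficient bit therefore has a NAND formula of size $n^{O(1)}$ whose inputs are digits and *lookups*. A lookup selects one of $K$ bits held by one player, at an address computed from the digits alone. We implement it by a binary selection tree of NAND gates with these bits at constant leaves. It has depth $O(n)$ and size $Kn^{O(1)}$.

For $\sigma\in\{0,1\}^2$, substitute the digit formulas of step 4 and assemble the coefficients. This represents a polynomial $F_\sigma$ that is $O(1)$ on the whole square, and so has gradient $2^{O(n)}$ there. Errors grow by at most a constant factor per gate. So where both coordinates are safe for $\sigma$, the polynomial $F_\sigma$ differs negligibly from the tangent plane of $g$ at the cell center. By step 2, the same is true of its gradient.

*6) Conclusion:* Put $\chi_\sigma(\xi)=\chi_{\sigma_1}(\xi_1)\chi_{\sigma_2}(\xi_2)$, and represent $F=\sum_\sigma\chi_\sigma F_\sigma$. Since $\sum_\sigma\chi_\sigma=1$,
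$$\nabla F-\nabla g=\sum_\sigma\big[\chi_\sigma(\nabla F_\sigma-\nabla g)+(F_\sigma-g)\nabla\chi_\sigma\big].$$
By (6), $\nabla f$ is $O(R)$-Lipschitz, so $\nabla g$ is 1-Lipschitz for $k\ge C$. A term for which both coordinates are safe is therefore $O(h)+O(h^2)\,n^{O(1)}/h$. Every other term is negligible. The total is at most $2^{-n/2}=R^{-5}$, which proves a) with $P=2^{-p}F$.

The formula has depth $O(n)$ and size $Kn^{O(1)}$, and it contains $n^{O(1)}$ disjoint lookups. The players' inputs affect only the constant leaves of their own lookups. Taking $U$ to be the union of the modules of Bob's lookups proves b). □

## References

[1] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "Tree-based reparameterization framework for analysis of sum-product and related algorithms," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[2] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

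[3] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[4] M. Welling and Y. W. Teh, "Belief optimization for binary networks: A stable alternative to loopy belief propagation," in *Proc. UAI*, 2001.

[5] A. L. Yuille, "CCCP algorithms to minimize the Bethe and Kikuchi free energies: Convergent alternatives to belief propagation," *Neural Comput.*, vol. 14, 2002.

[6] J. Shin, "The complexity of approximating a Bethe equilibrium," arXiv:1109.1724.

[7] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[8] P. Hubáček and E. Yogev, "Hardness of continuous local search: Query complexity and cryptographic lower bounds," in *Proc. SODA*, 2017.

[9] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," arXiv:2011.01929.

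[10] T. Roughgarden and O. Weinstein, "On the communication complexity of approximate fixed points," in *Proc. FOCS*, 2016.

[11] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," in *Proc. STOC*, 2019.

[12] Y. Babichenko and A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," in *Proc. FOCS*, 2020.

[13] A. Deligkas, J. Fearnley, and R. Savani, "Tree polymatrix games are PPAD-hard," in *Proc. ICALP*, 2020.

[14] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi, "Query-to-communication lifting using low-discrepancy gadgets," arXiv:1904.13056.

[15] A. Das Sarma *et al.*, "Distributed verification and hardness of distributed approximation," *SIAM J. Comput.*, vol. 41, 2012.

[16] D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Ann. Probab.*, vol. 11, 1983.

[17] F. Eaton, "Belief propagation generalizes backpropagation," preprint, 2022.

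[18] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton Univ. Press, 1956.

[19] W. Qian, M. D. Riedel, and I. Rosenberg, "Uniform approximation and Bernstein polynomials with coefficients in the unit interval," *European J. Combin.*, vol. 32, 2011.

[20] I. Wegener, *The Complexity of Boolean Functions*. Wiley-Teubner, 1987.
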